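# The Channel Capacity of a Split-Step Fiber Link with Uncertain Span Lengths: the $N^{-3/2}$ law at high signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $N$ dispersive Kerr fibers and noisy amplifiers in the sampled split-step model. The span lengths are random and known only to the receiver. We take, in this order, the limits of long frames, weak noise, and a wide spread of the span dispersion. For one Kerr step per span we prove explicit upper and lower bounds on the capacity. For large $N$ and bounded launch power they differ by less than $0.68$ bit per sample, and no input distribution raises the effective signal-to-noise ratio above a constant times $N^{-3/2}$. We prove the same law, up to an additive constant in the capacity, for any fixed number of Kerr steps per span separated by finite-difference dispersion, if the nonlinear phase per span is $O(1/\log^2N)$.

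## I. Introduction

A linear link of bandwidth $W$ with $N$ amplifiers, each adding noise of power $\sigma^2$, has capacity [1]

$$W\log(1+P_0/P_N),\qquad P_N=N\sigma^2, \tag{1}$$

where $P_0$ is the launch power. In a fiber, each span also imposes a nonlinear phase $\kappa=\gamma L_{\rm eff}P_0$, where $\gamma$ is the Kerr coefficient and $L_{\rm eff}$ the effective length.

Narimanov and Mitra [2] asked what this costs when the whole band is processed jointly. They identified the mixing of signal and amplifier noise as a loss that joint processing cannot remove, and found a leading correction proportional to $(N^2-1)\kappa^2$. A related expansion is given in [3]. Such expansions cannot decide how large the capacity becomes once the correction ceases to be small.

Engineering estimates treat the mixing as extra Gaussian noise. When the spans add incoherently, they predict a peak signal-to-noise ratio proportional to $N^{-3/2}$ [4], [5]. These estimates concern particular transceivers and give no converse. The general upper bound for dispersive split-step links is (1) itself [6]. The high-power asymptotics in [7], [8] keep the number of samples fixed, and the results in [9], [10] assume zero dispersion.

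We prove a converse that matches the $N^{-3/2}$ prediction in the sampled model. The transmitter is assumed not to know the individual span lengths, and the limits are those stated in the abstract. For one Kerr step per span, bounded $\kappa$, large $N$ and $N\kappa^2\ge0.44$, the capacity lies between

$$W\log\frac{0.41}{\gamma L_{\rm eff}\,\sigma^2N^{3/2}}\qquad\text{and}\qquad W\log\frac{0.66}{\gamma L_{\rm eff}\,\sigma^2N^{3/2}} . \tag{2}$$

To our knowledge, no earlier converse for a dispersive nonlinear link has this dependence on distance. The main step is to show that any signal with large entropy must amplify the noise that travels with it.

## II. The Amplified Link as an Information Channel

A frame consists of $n$ complex samples taken at rate $W$ and indexed by $t\in\mathbb Z/n\mathbb Z$. Let $X$ and $Y$ be the input and output frames, and let $\theta=(\theta_1,\dots,\theta_N)$ list the dispersions of the spans. The capacity in nats per sample is

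$$\mathcal C_n=\frac1n\sup_X\big[h(Y|\theta)-h(Y|X,\theta)\big].$$

The supremum is over all $X$ independent of $\theta$ with $\mathbb E\|X\|^2\le nP_0$.

If $\theta$ is redrawn for each frame, this is the operational capacity. If $\theta$ is fixed, it bounds the rate of any code that must work for all span lengths within a given tolerance.

We study the nonlinear penalty

$$\Delta_n=\log(P_0/P_N)-\mathcal C_n .$$

## III. The Model

We use a split-step form of the nonlinear Schrödinger equation, as in [6]. Powers are measured in units of $1/(\gamma L_{\rm eff})$, so that $P_0=\kappa$.

Because of absorption, only the first part of each fiber is nonlinear. It acts by the map

$$\Phi=F_K\mathcal K_K\cdots F_1\mathcal K_1,\qquad (\mathcal K_ju)_t=u_te^{ig_j|u_t|^2},\qquad F_j=e^{ib_j\Omega}.$$

The weights $g_j>0$ describe the power profile and sum to one. The operator $\Omega$ is a fixed real symmetric convolution of finite range, such as a finite-difference second derivative, and $\sum_j|b_j|\le b$. The case $K=1$ describes a span whose dispersion is negligible over the effective length.

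The rest of the $k$th fiber is linear. It acts by the Fourier multiplier $D_k=e^{i\theta_k\omega^2}$, with $\omega\in(-\pi,\pi]$. Here $\theta_k=\beta_2W^2d_k/2$, where $\beta_2$ is the dispersion coefficient and $d_k$ is the length of this part. The $\theta_k$ are independent and uniform on an interval of length $\Theta$.

The link is

$$U_0=X,\qquad U_k=D_k\Phi(U_{k-1})+\sigma\xi_k,\qquad Y=U_N,$$

where the $\xi_k$ are independent standard complex Gaussian vectors. Throughout, $N\ge2$ and $m=\lfloor N/2\rfloor$. Every noiseless step preserves energy and volume, so a white Gaussian input stays white Gaussian.

Define

$$\Delta^+=\limsup_{\Theta\to\infty}\ \limsup_{\sigma\to0}\ \limsup_{n\to\infty}\ \Delta_n ,$$

and define $\Delta^-$ in the same way with lower limits. Since $n\to\infty$ first, the frame is much longer than the memory of the link.

## IV. The Non-Perturbative Framework

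We regard operators on $\mathbb C^n$ as real $2n\times2n$ matrices. Each has a complex-linear and an antilinear part: $Au=A^+u+A^-\bar u$. For random operators and random sequences, write

$$\langle A\rangle=\frac1{2n}\mathbb E\operatorname{tr}A,\qquad \langle f_t\rangle=\frac1n\sum_t\mathbb Ef_t .$$

The letters $c,C$ denote positive constants.

### A. The noise covariance

An average power constraint permits very large peaks. To handle them, put $R=\log^2(1/\sigma)$ and define the *clipped* Kerr step

$$u\mapsto ue^{ig_j\chi(|u|^2)},\qquad \chi(0)=0,\quad \chi'(x)=\min(1,R/x).$$

Clipping is used only in the analysis. The derivative $M_j$ of this step is block diagonal. Its $t$th block has determinant one, lies within $3g_j|u_t|^2$ of the identity, and has singular values $e^{\pm r_t}$, where

$$\sinh r_t=g_j\min(|u_t|^2,R). \tag{3}$$

Let $J_k=F_KM_K\cdots F_1M_1$, evaluated at the true fields in the span whose input is $U_k$. This matrix is symplectic. Hence $J_k=O_ke^{S_k}$, where $O_k$ is complex unitary and $S_k$ is symmetric and antilinear, with eigenvalues in pairs $\pm r$.

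Put

$$T_{ik}=D_kJ_{k-1}\cdots D_{i+1}J_i,\qquad \Sigma_k=\sum_{i=1}^kT_{ik}T_{ik}^T,$$

with $T_{kk}=1$ and $\Sigma_0=0$. For $k\ge1$ we have $\Sigma_k\ge1$. For small $\sigma$,

$$\langle S_k^2\rangle\le C,\qquad \langle\log^2\Sigma_k\rangle\le C\quad(k\ge1), \tag{4}$$

with $C$ depending only on $N,K,\kappa$. Indeed, $r_t^2\le C|u_t|^2$, and the Euclidean norm of the logarithms of the singular values is subadditive under products [11]. Also, a sum of $k$ positive matrices has no more eigenvalues above $kx$ than its terms together have above $x$.

**Lemma 1.** *Fix $N$, $\kappa$, the span map and the law of $\theta$. As $\sigma\to0$, the following hold uniformly in $n$ and in the input.*

*(a) $h(Y|X,\theta)/n=\log(\pi e\sigma^2)+\langle\log\Sigma_N\rangle+o(1)$.*

*(b) Take a finite family of densities on $\mathbb C$ with $B$-Lipschitz logarithms. Let $q=(q_t)$ be a random sequence from this family, possibly dependent on the fields, with entropy $H(q)$. For every $k$,*

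$$h(Y|\theta)/n\le\langle-\log q_t(U_k(t))\rangle+H(q)/n+(1+B)\,o(1).$$

The proof is in Appendix A.

Fix $l\le N$ and put $\Psi_k=\langle\log(\Sigma_k+l-k)\rangle$. Then $\Psi_0=\Psi_1=\log l$ and $\Psi_l=\langle\log\Sigma_l\rangle$. Since $\det J_k=1$,

$$\Psi_{k+1}=\big\langle\log\big(\Sigma_k+(l-k)e^{-2S_k}\big)\big\rangle . \tag{5}$$

### B. The effect of an uncertain length

Call $A$ *dispersed at $k$* if $A=D_kA'D_k^{-1}$ with $A'$ independent of $\theta_k$. Every function of $\Sigma_k$, or of $T_{ik}T_{ik}^T$, has this property. This is where we use that the transmitter does not know $\theta_k$.

**Lemma 2.** *If $A$ is dispersed at $k$ and $\Theta\ge1$, then for every $j$*

$$\big\langle|A^-_{t,t+j}|^2\big\rangle+\big\langle|A^+_{t+1,t+1}-A^+_{tt}|^2\big\rangle\le C\big(n^{-1}+\Theta^{-1/2}\big)\langle A^TA\rangle ,$$

*with an absolute constant $C$.*

*Proof.* We use Gallagher's mean value inequality [12]. If every interval of length $1/\Theta$ contains at most $Q$ of the numbers $\lambda_i$, then

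$$\mathbb E\Big|\sum_ia_ie^{i\theta_k\lambda_i}\Big|^2\le CQ\sum_i|a_i|^2 .$$

Condition on $A'$ and apply Parseval's identity in $t$. The first average becomes $n^{-2}$ times a sum of mean squares of this form, one for each total frequency $\omega+\omega'$ modulo $2\pi$. The coefficients have the moduli of the Fourier entries of $A'^-$, and the exponents are $\omega^2+\omega'^2$. On each of at most two intervals, the exponent is a quadratic in $\omega$ with leading coefficient $2$. Thus $Q\le C(1+n\Theta^{-1/2})$.

For the second average, group the entries of $A'^+$ by $\nu\equiv\omega-\omega'$, with $|\nu|\le\pi$. Each group carries the factor $|e^{i\nu}-1|^2\le\nu^2$. The exponent $\omega^2-\omega'^2$ is linear on each of two intervals, with slope at least $2|\nu|$ in modulus. Thus $\nu^2Q\le C(1+n/\Theta)$.

In both cases the squared coefficients have expected sum at most $n\langle A^TA\rangle$. ∎

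From now on we work along a sequence of parameters that attains $\Delta^+$ or $\Delta^-$. Along it, $n,\Theta\to\infty$, and $\sigma\to0$ fast enough that the errors in Lemma 1 vanish. For converses we use inputs within $o(1)$ of capacity. We pass to subsequences so that the finitely many bounded averages under discussion converge.

## V. The Capacity of the Link

**Theorem 1.** *Let $K=1$. Put $s(p)=2ep^2/\pi$ and $a(p)=s(p)e^{-2s(p)}/3$. For every $N\ge2$ and $\kappa>0$,*

$$\Delta^-\ge\min_{0<p\le\kappa}\log\Big[\frac\kappa p\big(1+(N-1)a(p)\big)\Big], \tag{6}$$

$$\Delta^+\le\min_{0<p\le\kappa}\log\Big[\frac\kappa{pN}\sum_{k=1}^N(1+4p^2)^{|k-m|}\Big]. \tag{7}$$

**Corollary.** *Let $K=1$, fix $\kappa_0$, and write $x=N\kappa^2$. As $N\to\infty$, uniformly for $\kappa\le\kappa_0$,*

$$\Delta^-\ge\min_{0<y\le x}\log\Big[\sqrt{\frac xy}\Big(1+\frac{2ey}{3\pi}\Big)\Big]-o(1),$$

$$\Delta^+\le\min_{0<y\le x}\log\Big[\sqrt{\frac xy}\ \frac{e^{2y}-1}{2y}\Big]+o(1).$$

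*The two minima differ by less than $\log1.6$, which is under $0.68$ bit. For $x\ge0.44$ and large $N$ they give (2), in the limits defining $\Delta^\pm$.*

**Theorem 2.** *There is a constant $c_0$, depending only on $\Omega$ and $b$, such that for all $K\ge1$, $N\ge2$ and $\kappa>0$,*

$$\Delta^-\ge\tfrac12\log(1+N\kappa^2)-c_0(1+K\kappa\log^2N),$$

$$\Delta^+\le\tfrac12\log(1+N\kappa^2)+c_0 .$$

Theorem 2 is proved in Appendix B. In the rest of this section $K=1$. Then $S_k$ is block diagonal. At site $t$ it has eigenvalues $\pm r_t$, given by (3), and its two eigenvectors differ by a factor $i$.

### A. The achievable rate

Take $X$ white Gaussian with power $p\le\kappa$. The samples of each $U_k$ are then independent Gaussians, and $h(Y|\theta)/n\to\log(\pi ep)$.

Let $A=T_{ik}T_{ik}^T$. Hölder's inequality for the trace and the finiteness of Gaussian moments bound $\langle A^2\rangle$ independently of $n,\sigma,\Theta$. We have

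$$\langle T_{i,k+1}T_{i,k+1}^T\rangle=\big\langle A(1+2\sinh^2S_k+\sinh2S_k)\big\rangle .$$

The operator $\sinh2S_k$ is antilinear and block diagonal. Its contribution vanishes by Lemma 2 and the Cauchy–Schwarz inequality.

The remaining terms equal $\langle A^+_{tt}(1+2\sinh^2r_t)\rangle$. By Lemma 2, we may replace $\sinh^2r_t$ by its average over any fixed number $j$ of consecutive sites. That average has mean $2p^2+o(1)$ and variance $O(1/j)$. Induction therefore gives

$$\langle T_{ik}T_{ik}^T\rangle\to(1+4p^2)^{k-i}.$$

Now refer all the noise to the middle of the link. With $T_{im}=T_{mi}^{-1}$ for $i>m$,

$$\det\Sigma_N=\det\sum_{i=1}^NT_{im}T_{im}^T .$$

A symplectic matrix and its inverse have the same singular values. By Jensen's inequality,

$$\langle\log\Sigma_N\rangle\le\log\sum_i(1+4p^2)^{|i-m|}+o(1).$$

Lemma 1(a) now gives (7).

### B. The converse

Let the input be arbitrary. In the limit, define $p$ and $\Gamma_k$ by

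$$h(Y|\theta)/n=\log(\pi ep),\qquad \log\Gamma_k=\langle\log\Sigma_k\rangle .$$

The power constraint gives $p\le\kappa$. By Lemma 1(a), the penalty is

$$\log\frac{\kappa\,\Gamma_N}{pN}. \tag{8}$$

We may assume $p>0$, since otherwise the penalty is infinite. Fix $1\le k<l\le N$ and write

$$z=l-k,\qquad w(\lambda)=\frac{\lambda z}{(\lambda+z)^2},\qquad d=\lim(\Psi_{k+1}-\Psi_k).$$

*Step 1: a lower bound on $d$.* Let $A,B$ be positive definite, and let $B$ have orthonormal eigenvectors $e_j$ with eigenvalues $\lambda_j$. Then

$$\operatorname{tr}\log(A+B)\ge\sum_je_j^T\log(A+\lambda_j)\,e_j . \tag{9}$$

To see this, insert the Golden–Thompson inequality $\operatorname{tr}e^{-v(A+B)}\le\operatorname{tr}e^{-vA}e^{-vB}$ [11] into $\log x=\int_0^\infty(e^{-v}-e^{-vx})\,dv/v$.

Apply (9) to (5), using the decomposition

$$\log(\lambda+ze^{\pm2r})=\log(\lambda+z)+\tfrac12\log\big(1+4w(\lambda)\sinh^2r\big)\pm f(\lambda,r),$$

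$$f(\lambda,r)=\tfrac12\log\frac{\lambda+ze^{2r}}{\lambda+ze^{-2r}} .$$

At site $t$, the average of the two $f$ terms has modulus at most $|f(\Sigma_k,r_t)^-_{tt}|$. The function $f$ vanishes at $r=0$ and is $2$-Lipschitz in $r$, uniformly in $\lambda$. By (4), we can round the $r_t$ to a fixed finite set with arbitrarily small mean error. Lemma 2 applies to each value in that set. Hence the $f$ terms vanish in the limit, however the field depends on $\theta_k$.

Let $\mu_t$ be the spectral measure of $\Sigma_k$, averaged over the two real directions at site $t$. Put

$$y_t=\int\log w\,d\mu_t=(\log w(\Sigma_k))^+_{tt}.$$

For $x\ge0$, the function $\log(1+xe^y)$ is convex in $y$. Jensen's inequality gives

$$d\ge\tfrac12\big\langle\log\big(1+4e^{y_t}|U_k(t)|^4\big)\big\rangle-o(1). \tag{10}$$

We have removed the clipping, which costs at most $\langle\log^+(|U_k(t)|^2/R)\rangle\to0$. Note also that

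$$\bar w:=\lim e^{\langle y_t\rangle}=z\Gamma_ke^{-2\Psi_k}\le\tfrac14 . \tag{11}$$

*Step 2: the same average bounds the output entropy.* By (4) and Lemma 2, $\langle y_t^2\rangle$ is bounded and $\langle|y_{t+1}-y_t|\rangle\to0$.

Given $\eta>0$, clip $y_t$ to $[-1/\eta,0]$, round it to a multiple of $\eta$, and hold it constant on windows of a large fixed length. The resulting sequence $\hat y$ takes values in a finite set. It satisfies $H(\hat y)\le\eta n$ and $\langle|\hat y_t-y_t|\rangle\le C\eta+o(1)$.

For $\beta>2$, use in Lemma 1(b) the densities

$$q_t(u)=\frac{2e^{\hat y_t/2}}{c_\beta}\big(1+4e^{\hat y_t}|u|^4\big)^{-\beta/2},$$

$$c_\beta=\pi\int_0^{\pi/2}\cos^{\beta-2}v\,dv\le\sqrt{\frac{\pi^3}{2(\beta-2)}} .$$

Their logarithms are uniformly Lipschitz in $u$ and in $\hat y_t$. Using (10) and letting $\eta\to0$, we obtain

$$\log(\pi ep)\le\beta d+\log(c_\beta/2)-\tfrac12\log\bar w .$$

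This forces $d>0$. The choice $\beta=2+1/(2d)$ gives $de^{4d}\ge2s\bar w$, where $s=s(p)$. Since $2s\bar w\le s/2$, it follows that

$$d\ge2s\bar we^{-2s}=6a\bar w,\qquad a=a(p). \tag{12}$$

*Step 3: accumulation along the link.* By (11) and (12),

$$e^{2\Psi_{k+1}}-e^{2\Psi_k}\ge12a(l-k)\Gamma_k .$$

Summing over $k$ gives, for every $l\le N$,

$$\Gamma_l^2\ge l^2+12a\sum_{k=1}^{l-1}(l-k)\Gamma_k . \tag{13}$$

We claim that $\Gamma_l\ge l(1+a(l-1))$. This holds for $l=1$. If it holds below $l$, the right side of (13) is at least

$$l^2+2a(l^3-l)+a^2(l+1)l(l-1)(l-2)=l^2\big(1+a(l-1)\big)^2+2a(1-a)l(l-1).$$

Since $a\le1$, the claim follows. Substitution in (8) proves (6). ∎

### C. Proof of the Corollary

Put $y=Np^2$. In (7) we only need $y\le1$. There the sum divided by $N$ converges uniformly to $(e^{2y}-1)/(2y)$.

In (6), $(N-1)a(p)=(1+o(1))\,2ey/(3\pi)$ for $p\le N^{-1/4}$. For $N^{-1/4}\le p\le\kappa_0$, the ratio $\sqrt y/(1+(N-1)a(p))$ tends uniformly to zero, so these $p$ do not attain the minimum.

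It remains to compare the two limits. We have

$$\frac{\sqrt y}{1+2ey/(3\pi)}\le\sqrt{\frac{3\pi}{8e}}<0.659,$$

whereas $2y^{3/2}/(e^{2y}-1)>0.413$ at $y=0.437$. This settles $x\ge0.437$ and gives (2). For smaller $x$, use $(e^{2x}-1)/(2x)<1.6$. ∎

## VI. The Discussion and the Conclusions

Each span stretches the noise in some directions and compresses it in others. To first order, a later span could undo this. An uncertain length of fiber destroys the required phase relation, and the positive term (10) remains. The transmitter can make that term small only by giving up entropy.

The limiting lower bound on the capacity has the form of the effective signal-to-noise ratio for nonlinear compensation split equally between the two ends [4]. Under the assumptions of the Corollary, no shaping, pilot tones, power bursts or better decoding can add $0.68$ bit per sample to it.

The penalty depends on the combination $N\kappa^2$. For small values it lies between $0.57N\kappa^2$ and $N\kappa^2$ to leading order. The factor $N^2-1$ in [2] corresponds instead to spans that add in phase. Useful power therefore scales as $N^{-1/2}$, while the accumulated noise scales as $N$. This gives the exponent $3/2$.

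The results have four limitations.

1. The model is sampled. Mixing products outside the band are folded back, so the leakage correction of [2] is not represented. See [13] for the limits of sampled models.
2. The converse does not cover a transmitter that knows every span length exactly.
3. The limits $\sigma\to0$ and $\Theta\to\infty$ are taken at fixed $N$ and launch power. We give no rate of convergence and make no claim about infinite power at fixed noise.
4. For $K>1$, Theorem 2 gives a bounded gap only when $K\kappa\log^2N$ is bounded.

## Appendix A. The Entropies at Weak Noise

We prove Lemma 1. Constants here may depend on everything fixed in that lemma.

At each Kerr step, the true output equals the clipped output plus a correction. The correction vanishes where $|u_t|^2\le R$ and has modulus at most $2|u_t|$. Round it to the lattice $\sigma^2(\mathbb Z+i\mathbb Z)$, and let $G$ be the list of all rounded corrections.

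At a uniformly chosen site, an entry of $G$ is nonzero with probability at most $\varepsilon=(\kappa+1)/R$. Its second moment in lattice units is $O(\sigma^{-4})$. Subadditivity and concavity of entropy give

$$H(G)\le Cn\varepsilon\log\frac1{\varepsilon\sigma}=n\,o(1).$$

Run the clipped link from $X$ without noise, adding the rounded corrections. Call this trajectory $\tilde U$. It is determined by $(X,\theta,G)$.

The clipped steps and their inverses are $3R$-Lipschitz, and their derivatives are $CR^2$-Lipschitz. The dispersion symbols are Lipschitz on the circle, so their Fourier series converge absolutely. The linear steps are therefore bounded on $\ell^4$, uniformly in $n$. By induction, at every step,

$$\langle|U(t)-\tilde U(t)|^4\rangle^{1/4}\le\sigma R^C. \tag{14}$$

Let $\tilde T_{iN}$ and $\tilde\Sigma=\tilde\Sigma_N$ be evaluated along $\tilde U$. Taylor's formula and (14) give

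$$v:=\frac{Y-\tilde U_N}\sigma=\sum_{i=1}^N\tilde T_{iN}\xi_i+\zeta,\qquad \langle|\zeta_t|^2\rangle^{1/2}\le\sigma R^C=o(1).$$

Also $\langle\log\tilde\Sigma\rangle=\langle\log\Sigma_N\rangle+o(1)$. This follows from (14), because $\log\det$ is Lipschitz in trace norm on matrices bounded below by one.

Write $\xi=(\xi_1,\dots,\xi_N)$. The quantity $(v^T\tilde\Sigma^{-1}v)^{1/2}$ is within $\|\zeta\|$ of $\|Q\xi\|$, where $Q$ is an orthogonal projection of real rank $2n$ determined by $(X,\theta,G)$. For a fixed projection and $|\lambda|\le1/2$,

$$\log\mathbb Ee^{\lambda(\|Q\xi\|^2-n)}\le n\lambda^2 .$$

Since $I(\xi;Q)\le H(G)$, the variational inequality for relative entropy gives

$$\big|\mathbb E\|Q\xi\|^2-n\big|\le n\lambda+H(G)/\lambda\qquad(0<\lambda\le1/2).$$

Consequently

$$\mathbb E\,v^T\tilde\Sigma^{-1}v=n(1+o(1)). \tag{15}$$

For the upper bound in (a), reveal $G$ at cost $H(G)$. Then compare the law of $v$ with the density $\pi^{-n}(\det\tilde\Sigma)^{-1/2}\exp(-v^T\tilde\Sigma^{-1}v)$ and use (15).

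For the lower bound, put $\xi'=(\xi_1,\dots,\xi_{N-1})$. Then

$$h(Y|X,\theta)\ge n\log(\pi e\sigma^2)+I(\xi';Y,G|X,\theta)-H(G).$$

Use the posterior of the linear Gaussian model as a trial conditional density for $\xi'$. This bounds the mutual information below by

$$n\langle\log\tilde\Sigma\rangle+\mathbb E\,v^T\tilde\Sigma^{-1}v-\mathbb E\|\xi_N+\zeta\|^2=n\big(\langle\log\Sigma_N\rangle+o(1)\big),$$

which proves (a).

For (b), propagate $Y$ backward to amplifier $k$ through the clipped noiseless link, subtracting the rounded corrections. Call the result $V$. Given $(\theta,G)$, this map is a volume-preserving bijection. As in (14), $\langle|V_t-U_k(t)|\rangle=o(1)$. Finally,

$$h(Y|\theta)\le H(G)+H(q)+h(V|\theta,G,q)\le H(G)+H(q)+n\langle-\log q_t(V_t)\rangle .$$

The Lipschitz bound completes the proof. ∎

## Appendix B. Dispersion Inside the Nonlinear Section

We prove Theorem 2. Write $\|A\|_q=\langle(A^TA)^{q/2}\rangle^{1/q}$ for operators.

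### 1. The first-order terms

**Lemma 3.** *Let $f(x)=x$ or $f(x)=\sinh2x$, and suppose $\|f(S_k)\|_2$ stays bounded. Then $\langle Af(S_k)\rangle\to0$, uniformly over $A$ dispersed at $k$ with operator norm at most one.*

*Proof.* It suffices to approximate $f(S_k)$ in $\|\cdot\|_1$ by bounded banded matrices, with norm and bandwidth independent of $n,\sigma,\Theta$. We can then take antilinear parts and apply Lemma 2.

Clipping $f$ at a high level causes a small error, by the bound in $\|\cdot\|_2$. The clipped function is a continuous function of $(1+J_k^TJ_k)^{-1}$ on $[0,1]$. Approximate it uniformly by a polynomial.

Next replace the Kerr blocks by the identity wherever $|u_t|^2>B$. This changes $J_k$ by expected rank at most $2Kn(\kappa+1)/B$. It therefore changes the polynomial by $O(1/B)$ in $\|\cdot\|_1$.

The modified $J_k$ is bounded, so the resolvent is uniformly close to a polynomial in $J_k^TJ_k$. Finally, approximate each $F_j$ by a Taylor polynomial in the banded matrix $\Omega$. ∎

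### 2. The achievable rate

Use a white Gaussian input of power $p=\min(\kappa,N^{-1/2})/10$.

The blocks of $M_j$ have norm at most $e^{g_j|u_t|^2}$. Hölder's inequality with exponents $4/g_j$ therefore bounds $\|\cdot\|_4$ of every partial product within a span by $(\mathbb Ee^{4|u_t|^2})^{1/4}\le2$.

Telescoping the product gives $\|J_k-F_K\cdots F_1\|_2\le Cp+o(1)$. The antilinear part of $J_k$ is $O_k\sinh S_k$. Hence

$$\|\sinh S_k\|_2\le Cp+o(1),\qquad \|\sinh2S_k\|_2\le\|J_k\|_4^2\le4 .$$

Take $l=N$ in (5) and put $z=N-k$. Concavity of $\log\det$ and Lemma 3 give

$$\Psi_{k+1}-\Psi_k\le\big\langle z(\Sigma_k+z)^{-1}(2\sinh^2S_k-\sinh2S_k)\big\rangle\le Cp^2+o(1).$$

By Lemma 1(a), $\Delta^+\le\log(\kappa/p)+CNp^2$. This is the asserted upper bound.

### 3. Stretching accumulates

Let the input be arbitrary, and put $\nu_k(\lambda)=\langle\mathbf 1(|S_k|\ge\lambda)\rangle$. Fix $1\le i\le m$ and set $Z_k=\frac12\log(T_{ik}T_{ik}^T)$. We claim that, far enough along our sequence and for all $\lambda>0$,

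$$\frac1m\sum_{k=i}^{i+m-1}\nu_k(\lambda)\le\frac{6\big(\langle|Z_{i+m}|\rangle+1\big)}{\lambda\sqrt m}. \tag{16}$$

The argument is modeled on weak-type inequalities for martingales [14].

Let $\varphi(x)=x^2/(2\Lambda)$ for $|x|\le\Lambda$, and $\varphi(x)=|x|-\Lambda/2$ otherwise. For symmetric $Z,S$, the eigenvalues of $Z+S$ are majorized by those of $\frac12\log(e^Se^{2Z}e^S)$ [15]. Thus

$$\langle\varphi(Z_{k+1})\rangle\ge\langle\varphi(Z_k+S_k)\rangle .$$

If $(x_j,e_j)$ and $(x'_l,e'_l)$ are the eigenpairs of $Z$ and $Z+S$, then

$$\operatorname{tr}[\varphi(Z+S)-\varphi(Z)-\varphi'(Z)S]=\sum_{j,l}(e_j^Te'_l)^2\big[\varphi(x'_l)-\varphi(x_j)-\varphi'(x_j)(x'_l-x_j)\big].$$

This is at least $\|\Pi S\Pi'\|_{\rm HS}^2/(2\Lambda)$, where $\Pi,\Pi'$ are the spectral projections of $Z$ and $Z+S$ on $[-\Lambda,\Lambda]$.

By Lemma 3, $|\langle\varphi'(Z_k)S_k\rangle|\le1/m$ eventually, for all $\Lambda$. Hence every $\langle\varphi(Z_k)\rangle$ and $\langle\varphi(Z_k+S_k)\rangle$ in this window is at most $v:=\langle\varphi(Z_{i+m})\rangle+1$.

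Since $\varphi\ge\Lambda/2$ outside $[-\Lambda,\Lambda]$, the two projections together remove an expected fraction at most $4v/\Lambda$ of the dimensions. Counting singular values and summing over $k$ gives

$$v\ge\frac{\lambda^2}{2\Lambda}\sum_{k=i}^{i+m-1}\Big(\nu_k(\lambda)-\frac{4v}\Lambda\Big).$$

The choice $\Lambda=\lambda\sqrt{2m}$ proves (16).

Let $L$ be the average of $\langle|Z_{i+m}|\rangle$ over $i=1,\dots,m$. In $\Sigma_N$, pair the terms from amplifiers $i$ and $i+m$. The sum of such a pair has determinant $\det(1+e^{2Z_{i+m}})\ge\exp\operatorname{tr}|Z_{i+m}|$. Minkowski's determinant inequality gives

$$\langle\log\Sigma_N\rangle\ge\log m+L. \tag{17}$$

Applied without pairing, it gives $\langle\log\Sigma_N\rangle\ge\log N$, and so $\Delta^-\ge0$.

### 4. The Kerr steps of one span cannot cancel

Constants now depend only on $\Omega$ and $b$. For the input $u$ of a span and a small $\varepsilon\le1/8$, define the envelope

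$$E_t=\max_s|u_s|e^{-\varepsilon|t-s|},$$

using cyclic distance. Call $t$ a *summit* if $E_t=|u_t|$. The maximum defining $E_t$ is attained at a summit, and $E_s\le E_te^{\varepsilon|t-s|}$.

**Lemma 4.** *For a suitable $\varepsilon$ and all $0<\lambda\le1$, the expected fraction of sites that are summits of $U_k$ with $|U_k(t)|^2\ge\lambda$ is at most $C\nu_k(c\lambda)+CK(\kappa+N\sigma^2)$.*

*Proof.* The norm

$$\|A\|_*=\sum_je^{|j|}\max_t\|A_{t,t+j}\|$$

is submultiplicative, and $\|F_j\|_*\le e^{C|b_j|}$.

Let $V_j=F_{j-1}\cdots F_1$, and let $u^{(j)}$ be the field entering the $j$th Kerr step. Kerr steps preserve moduli, so $|u^{(j)}_t|\le CE_t$. Telescoping then gives $|u^{(j)}_t-(V_ju)_t|\le CE_t^3$.

Replace the Kerr blocks of $J_k$ by the identity wherever $E_t>1$. There are at most $\sum_tE_t^2\le C\|u\|^2$ such sites, so the change has rank at most $CK\|u\|^2$. All partial products of the modified matrix $\tilde J$ have bounded $\|\cdot\|_*$.

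Put $B=(V_{K+1}^{-1}\tilde J)^-$. Telescoping the product once, and then twice, gives

$$|B_{ts}|\le CE_tE_se^{-|t-s|/2},\qquad |B_{ts}-B'_{ts}|\le CE_t^4, \tag{18}$$

where the first-order term is

$$B'=i\sum_jg_jV_j^{-1}\operatorname{diag}\big((V_ju)^2\big)\overline{V_j}.$$

It too satisfies $|B'_{ts}|\le CE_tE_s$.

Suppose $0$ is a summit with $u_0\ne0$. Let $\rho$ be multiplication by $e^{-2\varepsilon|t|}$, and put $y=\rho u$ and $v=\rho^2u$. Then

$$\sum_{t,s}\bar v_tB'_{ts}\bar v_s=i\sum_jg_j\sum_t(\rho V_j\rho^{-1}y)_t^2\ \overline{(\rho^{-1}V_j\rho y)}_t^{\,2}.$$

On $\ell^4$, both conjugates of $V_j$ are within $C\varepsilon$ of $V_j$, and $V_j^{\pm1}$ are bounded. The inner sum is therefore $\|V_jy\|_{\ell^4}^4+O(\varepsilon)\|y\|_{\ell^4}^4$. Fix $\varepsilon$ so small that the whole expression has modulus at least $c\|y\|_{\ell^4}^4\ge c|u_0|^4$.

The terms on the left are bounded by $C|u_0|^4e^{-2\varepsilon(|t|+|s|)}$. Hence $|B'_{ts}|\ge c|u_0|^2$ for some $t,s$ within a fixed distance of the summit. By (18), the same holds for $B$ if $|u_0|^2$ is below a constant $\lambda_0$.

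From the summits with $\lambda\le|u_t|^2\le\lambda_0$, select a fixed positive fraction separated by a large constant distance. Let $(t_i,s_i)$ be the corresponding entries. By (18), the matrix $B_{t_is_j}/(E_{t_i}E_{s_j})$ is diagonally dominant in rows and columns, with a fixed margin. Thus $B$ has at least one singular value above $c\lambda$ for each selected summit.

Undoing the modification loses at most $CK\|u\|^2$ of these singular values. The singular values of the unmodified antilinear part are those of $\sinh S_k$. Finally, at most $\|u\|^2/\lambda_0$ summits have $|u_t|^2>\lambda_0$. Taking expectations proves the lemma. ∎

### 5. The converse

For a summit $s$, put $x_s=\log^+(\sqrt m\,|u_s|^2)$. Then

$$\sum_t\log^+(\sqrt m\,E_t^2)\le\sum_{\text{summits }s}\ \sum_t(x_s-2\varepsilon|t-s|)_+\le C\sum_{\text{summits }s}(x_s+x_s^2).$$

Average over $k$ and $i$ as in (16), and take $\sigma$ so small that $N\sigma^2\le\kappa$. For $0<x\le\log\sqrt m$, Lemma 4 and (16) bound the expected fraction of sites that are summits with $x_s>x$ by

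$$\min\big(1,\,C(L+1)e^{-x}\big)+CK\kappa .$$

For larger $x$, Markov's inequality gives the bound $2\kappa\sqrt m\,e^{-x}$. Integrating against $(1+2x)\,dx$ shows that the average of $\langle\log(1+\sqrt m\,|U_k(t)|^2)\rangle$ is at most

$$C\log^2(2+L)+CK\kappa\log^2N .$$

Apply Lemma 1(b) with the single density $q(u)=\pi^{-1}\sqrt m\,(1+\sqrt m\,|u|^2)^{-2}$. Together with Lemma 1(a) and (17), this gives

$$\mathcal C_n\le\log\frac1{\sigma^2m^{3/2}}+\big[C\log^2(2+L)-L\big]+CK\kappa\log^2N+o(1).$$

The bracket is bounded above for $L\ge0$. Therefore

$$\Delta^-\ge\log(\kappa\sqrt N)-C(1+K\kappa\log^2N).$$

Combined with $\Delta^-\ge0$, this proves Theorem 2. ∎
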